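# Loss bounds in polynomial time for Gaussian kernel spaces of unknown bandwidth matrix, at fixed norm and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online regression relative to the union of the reproducing kernel spaces of all Gaussian kernels exp(−(x−x′)ᵀM(x−x′)) on ℝⁿ, where M is any positive semidefinite matrix. Patterns are bounded and may be chosen adversarially, and outcomes lie in [−1,1]. Suppose that some function of norm at most H in one of these spaces has conditional expected square loss at most σ² ≤ 1 on each trial. We give a two-layer algorithm whose loss over ℓ trials is, with high probability, at most (σ+ε)²ℓ plus an additive term. For fixed H and ε, its number of arithmetic operations per trial is n^{O(H²/ε²)}. The additive term is of the same order, up to a factor logarithmic in ‖M‖ and the pattern radius. The algorithm is told neither M nor σ. Under zero-mean noise of constant variance this is a relative loss bound in expectation.

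The proof has two parts. We show that a function of norm H is uniformly within ε of a rational function of degree O(H²/ε²), in every dimension, and that this order is optimal. We then show how to predict relative to a noisy rational function, paying only logarithmically for the size of its coefficients. Assuming that noisy parities of κ bits require time n^{Ω(κ)}, the exponent H²/ε² is optimal up to a constant factor. Under the same assumption, no polynomial-time algorithm has a relative loss bound for arbitrary outcomes, even when H = 1.

## 1 Introduction

Our main result (Theorem 3) is that the whole bandwidth matrix of a Gaussian kernel can be learned online in polynomial time, for every fixed norm and accuracy. No assumption is made on the distribution of the patterns, and the outcomes may be noisy. Theorem 4 shows, under a standard hardness assumption, that the degree of the polynomial has the right order.

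Herbster [11] bounded the loss of the K-LMS-NET algorithm relative to a union of isotropic Gaussian kernel spaces of varying width. In [12] he showed that its predictions can be approximated in polynomial time on discretized domains. That algorithm integrates over the kernel parameter. A bandwidth matrix has n(n+1)/2 parameters, so direct integration takes exponential time.

The matrix is nevertheless what one often wants to learn, since it selects the directions on which the outcome depends [16, 21, 17]. The statistical cost of learning a Gaussian kernel is polynomial [19, 22]. The usual objectives for choosing the matrix are nonconvex; see [15] for a recent analysis. Methods that approximate the comparator by a polynomial and then use one fixed kernel [18, 10] tolerate arbitrary noise, but their cost is exponential in a power of the scale of the weights, which here is ‖M‖. We know of no earlier algorithm for noisy outcomes and arbitrary patterns whose cost is polynomial in n and ln ‖M‖, even for fixed H and ε.

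We replace the comparator by a ratio P/Q of polynomials. Rational approximation has been used to learn intersections of halfspaces [14]. In our setting, approximating each term of a sparse kernel expansion separately [5] gives degree O(m ln m), where m = H²/ε², and linear programming then handles noiseless outcomes. Two things are new here.

First, we obtain the optimal degree O(m) (Theorem 2). Nearby centres share one denominator, and the centres are grouped by the greedy selection used in Cartan's lemma [3].

Second, we handle noise (Theorem 1). The linearized residual yQ(x) − P(x) weights each trial by Q(x), which can vary by a factor exponential in the bit length of the data. A small approximation error where Q is large can then outweigh every other trial. Our algorithm keeps a positive definite matrix in place of the pair (P,Q). It subtracts the noise level from the squared residual and normalizes by its current estimate of Q². Dividing by the current denominator goes back to the iteration of Sanathanan and Koerner [23]. Competing with the largest noise level over the patterns is the guarantee known for halfspaces with Massart noise [7], and its online version [8], which assumes a margin, uses a related normalization. The log-determinant potential is familiar from second-order algorithms [4].

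### 1.1 Preliminaries and notation

The Euclidean norm is written |·| and the spectral norm ‖·‖. For a positive semidefinite n×n matrix M, put

|x|_M = (xᵀMx)^{1/2},  k_M(x,x′) = exp(−|x−x′|²_M).

The complete Hilbert space induced by k_M is ℋ_M, with norm ‖·‖_M. We allow M to be singular.

On trial t = 1, 2, … the algorithm receives a pattern x_t, predicts ŷ_t, and then receives an outcome y_t ∈ [−1,1]. Its cumulative loss is

L_ℓ = Σ_{t≤ℓ} (y_t − ŷ_t)².

The data may be random and may depend on the past in any way. We write E_t for expectation conditional on the earlier trials and on x_t. A fixed data sequence is a special case, in which E_t has no effect.

For a predictor h and a level μ ≥ 0, we call trial t *exceptional* if E_t(y_t − h(x_t))² > μ. The number of exceptional trials among the first ℓ is e_ℓ(h,μ).

Running times count arithmetic operations, comparisons and exponentials of real numbers. Constants have not been optimized.

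## 2 Predicting well relative to a ratio of linear functions with the RATIO-NET algorithm

In this section 𝒳 is any pattern space and ψ : 𝒳 → ℝᴺ∖{0} is a feature map. A vector θ = (θ_Q, θ_P) ∈ ℝ²ᴺ defines the functions Q = θ_Q·ψ and P = θ_P·ψ. The first layer of Algorithm 1 has one unit for each guess τ of the noise level. The second layer combines the units by exponential weights.

**Theorem 1.** *Suppose that |ψ(x)| ≤ R and Q(x) ≥ 1 on 𝒳, and let μ ∈ [0, 9/4] and β ∈ (0,1). With probability at least 1−β, the RATIO-NET algorithm satisfies, for all ℓ,*

$$L_\ell\le\Big(\mu+\frac{\varepsilon^2}{2}\Big)\ell+35N\,e_\ell(P/Q,\mu)+\frac{218N}{\varepsilon^2}\ln\frac{1+16R^2|\theta|^2/\varepsilon^2}{\beta}+8\ln\frac{48}{\varepsilon^2}.\tag{1}$$

*Given ψ(x_t), each trial takes O(N²/ε²) operations.*

---

**Parameters:** a feature map ψ; an accuracy ε ∈ (0,1].

**Initialization:** η = ε²/100 and T = {jε²/16 : j an integer, 1 ≤ j ≤ 48/ε²}. For each τ ∈ T, let A₁^τ be the 2N×2N identity matrix and let w₁^τ = 1.

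**for** t = 1, 2, … **do**

**Predict:** receive x_t. Put u_t(y) = (yψ(x_t), −ψ(x_t)) and v_t = (ψ(x_t), 0). For each τ ∈ T compute

$$a_t^\tau=v_t^\top (A_t^\tau)^{-1}v_t,\qquad z_t^\tau(y)=\frac{u_t(y)^\top (A_t^\tau)^{-1}u_t(y)}{a_t^\tau},$$

$$\hat y_t^\tau=\arg\min_{y\in[-1,1]}z_t^\tau(y),\qquad \gamma_t^\tau=\max\{1,\ z_t^\tau(\hat y_t^\tau)/4\}.$$

Predict ŷ_t = Σ_τ w_t^τ ŷ_t^τ / Σ_τ w_t^τ.

**Update:** receive y_t. For each τ ∈ T set

$$A_{t+1}^\tau=A_t^\tau+\frac{\eta}{a_t^\tau\gamma_t^\tau}\Big(u_t(y_t)u_t(y_t)^\top-\tau\,v_tv_t^\top\Big),\tag{2}$$

$$w_{t+1}^\tau=w_t^\tau\exp\big(-(y_t-\hat y_t^\tau)^2/8\big).$$

**end**

**Algorithm 1:** RATIO-NET algorithm

---

*Proof.* Fix a unit τ ∈ T and drop it from the superscripts of A, a, z and γ. Note that τ ≤ 3. We bound ln det A_{ℓ+1} from below by the loss of the unit, and from above by means of the comparator.

*The lower bound.* Suppose that A_t is positive definite. Then z_t is a nonnegative quadratic with leading coefficient one. Its square root is a norm of an affine function of y, and is 1-Lipschitz. Since ŷ_t^τ minimizes z_t on [−1,1], every y ∈ [−1,1] satisfies

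$$z_t(\hat y_t^\tau)+(y-\hat y_t^\tau)^2\le z_t(y)\le\Big(\sqrt{z_t(\hat y_t^\tau)}+2\Big)^2.$$

We claim that

$$(y_t-\hat y_t^\tau)^2\le z_t(y_t)/\gamma_t\le16.\tag{3}$$

If z_t(ŷ_t^τ) ≤ 4, then γ_t = 1 and (3) is immediate. Otherwise z_t(y_t)/z_t(ŷ_t^τ) lies in [1,4]. Then z_t(y_t)/γ_t lies in [4,16], while the loss is at most 4.

The update (2) can be written

$$A_t^{-1/2}A_{t+1}A_t^{-1/2}=I+\eta pp^\top-\eta qq^\top,\qquad |p|^2=z_t(y_t)/\gamma_t,\quad |q|^2=\tau/\gamma_t\le3.$$

Hence A_{t+1} is positive definite, and by (3),

$$A_{t+1}\preceq(1+16\eta)A_t.\tag{4}$$

Moreover,

$$\frac{\det A_{t+1}}{\det A_t}=(1+\eta|p|^2)(1-\eta|q|^2)+\eta^2(p\cdot q)^2\ge(1+\eta|p|^2)(1-\eta\tau).$$

We use ln(1+s) ≥ s − s²/2 for s ≥ 0, and ln(1−s) ≥ −s − s² for 0 ≤ s ≤ 1/2. Applying (3) and summing over the trials gives

$$\eta(1-8\eta)\sum_{t\le\ell}(y_t-\hat y_t^\tau)^2\le\eta\tau(1+3\eta)\ell+\ln\det A_{\ell+1}.\tag{5}$$

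*The upper bound.* Choose τ ∈ T with μ + ε²/16 ≤ τ ≤ μ + ε²/8. Put

λ = ε²/(32R²),  W = θθᵀ + λI.

Write g = P/Q. We have θ·u_t(y) = Q(x_t)(y − g(x_t)), θ·v_t = Q(x_t), and |u_t(y)|² ≤ 2R². Therefore

$$u_t(y_t)^\top Wu_t(y_t)-\tau v_t^\top Wv_t\le Q(x_t)^2\big((y_t-g(x_t))^2-\tau\big)+\frac{\varepsilon^2}{16}.$$

On a trial that is not exceptional, the conditional expectation of the right side is at most (1 − Q(x_t)²)ε²/16 ≤ 0. The factor η/(a_tγ_t) in (2) is positive and is determined before y_t is seen. On such a trial we thus have E_t tr(WA_{t+1}) ≤ tr(WA_t).

On an exceptional trial we use (4). Whether a trial is exceptional is also determined before y_t is seen. It follows that

$$(1+16\eta)^{-e_\ell(g,\mu)}\,\mathrm{tr}(WA_{\ell+1})$$

is a nonnegative supermartingale with initial value tr W = |θ|² + 2Nλ. By Ville's inequality, with probability at least 1−β it never exceeds (tr W)/β.

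Now λ tr A ≤ tr(WA), and det A ≤ (tr A/(2N))^{2N}. On the same event, for all ℓ,

$$\ln\det A_{\ell+1}\le2N\ln\frac{1+16R^2|\theta|^2/\varepsilon^2}{\beta}+32\eta N\,e_\ell(g,\mu).\tag{6}$$

*Combining the bounds.* Since η ≤ 1/100, we have (1+3η)/(1−8η) ≤ 1+12η and 1/(η(1−8η)) ≤ 109/ε². Also τ(1+12η) ≤ μ + ε²/8 + 36η ≤ μ + ε²/2. So (5) and (6) bound the loss of unit τ by the first three terms of (1).

For y ∈ [−1,1], the function ŷ ↦ exp(−(y−ŷ)²/8) is concave on [−1,1]. The second layer therefore adds at most 8 ln |T| to the loss of the best unit [13]. This proves (1).

Finally, (2) has rank at most two, so each inverse can be updated in O(N²) operations. □

## 3 Predicting well relative to a function in a union of Gaussian kernel spaces of varying bandwidth matrix

We now approximate a function in ℋ_M by a ratio of polynomials. Only the logarithm of their coefficients will enter the loss bound.

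**Definition 1.** *The* length *of a polynomial is the sum of the absolute values of its coefficients.*

Length is subadditive and submultiplicative. The first lemma is the standard greedy argument for sparse approximation.

**Lemma 1.** *Let k be a kernel on 𝒳 with k(x,x) = 1, let f have norm at most H in its Hilbert space, and let δ > 0. There are m ≤ H²/δ² points z_j ∈ 𝒳, not necessarily distinct, and signs b_j such that*

$$\Big|f(x)-\delta\sum_{j=1}^m b_jk(z_j,x)\Big|\le\delta\qquad(x\in\mathcal X).$$

*Proof.* Start with h = 0. While some z has |f(z) − h(z)| > δ, add δ·sign(f(z) − h(z))·k(z,·) to h. Each step lowers ‖f − h‖² by 2δ|f(z) − h(z)| − δ², which exceeds δ². □

In the next lemma the denominator depends on c but not on z. Thus s Gaussians centred within distance √s of c can share one denominator of degree O(s).

**Lemma 2.** *Let s ≥ 1 be an integer, let d = 2200s, and suppose that |z−c|_M ≤ √s. Define*

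$$P_z(x)=\sum_{i=0}^{d-1}\frac{(-|x-z|_M^2)^i}{i!},\qquad Q_c(x)=1+\Big(\frac{|x-c|_M^2}{200s}\Big)^{2d}.$$

*Then for all x ∈ ℝⁿ,*

$$\Big|k_M(z,x)-\frac{P_z(x)}{Q_c(x)}\Big|\le\frac{4^{-s}}{6\,(1+|x-c|_M^2)^2}.\tag{7}$$

*Proof.* Put r = |x−c|²_M, w = |x−z|²_M, v = r/(200s) and V = max(1,v). The left side of (7) is at most

$$\frac{|e^{-w}-P_z(x)|}{Q_c(x)}+e^{-w}\frac{v^{2d}}{1+v^{2d}}.\tag{8}$$

We show that each term is at most half the right side of (7).

Taylor's theorem gives |e^{−w} − P_z(x)| ≤ w^d/d! ≤ (ew/d)^d. Since w ≤ 2r + 2s ≤ 402sV, we have ew/d ≤ V/2. Also Q_c(x) ≥ V^{2d} and 1+r ≤ 201sV. The first term of (8) is therefore at most

$$(2V)^{-d}\le2^{-d}V^{-2}\le\frac{2^{-2200s}(201s)^2}{(1+r)^2}\le\frac{4^{-s}}{12(1+r)^2}.$$

If v ≤ 1/2, then V = 1 and the second term is at most 2^{−2d}, so the same estimate applies.

If v > 1/2, then r > 100s and w ≥ (√r − √s)² ≥ r/2. The second term is then at most

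e^{−r/2} ≤ e^{−25s} e^{−r/4} ≤ 4^{−s}/(12(1+r)²),

because e^{−r/4} ≤ (1+r)^{−2} for r ≥ 100. □

A centre in a small group is approximated only to constant accuracy. The following grouping ensures that these errors do not accumulate at any one point.

**Lemma 3.** *Any list z₁, …, z_m ∈ ℝⁿ can be partitioned into groups, the i-th having size s_i and lying within |·|_M-distance √s_i of one of its members c_i, so that*

$$\sum_i\frac{2^{-s_i}}{(1+|x-c_i|_M^2)^2}\le6\qquad(x\in\mathbb R^n).\tag{9}$$

*Proof.* Repeated points count as different members of the list. Find the largest integer s for which some remaining member c has at least s remaining members, itself included, within distance √s. Remove exactly s of them, including c, as a group. Repeat until the list is empty. This is always possible, since s = 1 qualifies.

Fix x and s. For r ≥ 0, let n_s(r) count the groups of size s whose centres satisfy |x−c_i|²_M ≤ r. Consider the moment at which the first of these groups was formed. All n_s(r) centres were still present, and they lay within distance 2√r of the centre of that group.

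Put s′ = max(s+1, ⌈4r⌉). Since s was maximal at that moment, fewer than s′ remaining members lay within distance √s′ of that centre. Hence n_s(r) ≤ s′ − 1 ≤ s + 4r. It follows that

$$\sum_{i:\,s_i=s}\frac1{(1+|x-c_i|_M^2)^2}=\int_0^\infty\frac{2\,n_s(r)}{(1+r)^3}\,dr\le s+4.$$

Finally, Σ_{s≥1} 2^{−s}(s+4) = 6. □

**Theorem 2.** *Let 𝒳 ⊆ ℝⁿ, let f ∈ ℋ_M with ‖f‖_M ≤ H, let δ ∈ (0,1], and let D ≥ 35200H²/δ² be an integer. There are polynomials P and Q of degree at most D such that Q ≥ 1 and*

$$|f(x)-P(x)/Q(x)|\le\delta\qquad(x\in\mathcal X).$$

*If 𝒳 lies in the ball |x| ≤ ρ, then P and Q can be taken to have length at most Γ^D, where Γ = 2 + ‖M‖(n+ρ)².*

*Proof.* The restriction of f to 𝒳 has norm at most H for the restricted kernel. Apply Lemma 1 with accuracy δ/2. This gives m ≤ 4H²/δ² centres z_j ∈ 𝒳 and signs b_j. Group the centres by Lemma 3. For z_j in group i, take P_{z_j} and Q_{c_i} from Lemma 2 with s = s_i. Define

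$$Q=\prod_iQ_{c_i},\qquad \frac PQ=\frac\delta2\sum_i\ \sum_{j\in\text{group }i}b_j\frac{P_{z_j}}{Q_{c_i}}.$$

Both polynomials have degree at most Σ_i 8800s_i = 8800m ≤ D, and Q ≥ 1. Using (7), the inequality s4^{−s} ≤ 2^{−s}, and (9), we get

$$\Big|\frac\delta2\sum_jb_jk_M(z_j,x)-\frac{P(x)}{Q(x)}\Big|\le\frac\delta2\sum_i\frac{2^{-s_i}}{6(1+|x-c_i|_M^2)^2}\le\frac\delta2.$$

This proves the error bound.

If |z| ≤ ρ, the polynomial |x−z|²_M has length at most ‖M‖(n² + 2√n ρ + ρ²) ≤ Γ. With d_i = 2200s_i, each of Q_{c_i} and P_{z_j} then has length at most Γ^{3d_i}. So P and Q have length at most max(1,m)·Γ^{3Σd_i} ≤ Γ^{4Σd_i} ≤ Γ^D. □

The degree in Theorem 2 does not depend on n or on M. We can now state the main result.

**Theorem 3.** *Let H > 0 and ε ∈ (0,1], and put*

$$D=\lceil140800H^2/\varepsilon^2\rceil,\qquad N=\binom{n+D}{n}\le(n+1)^D.$$

*Run the RATIO-NET algorithm with accuracy ε, taking ψ(x) to be the vector of all monomials of degree at most D. It uses O(N²/ε²) operations per trial.*

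*Suppose that the patterns satisfy |x_t| ≤ ρ. Let M be any positive semidefinite matrix, let ‖f‖_M ≤ H, and let σ ∈ [0,1] and β ∈ (0,1). With probability at least 1−β, for all ℓ,*

$$L_\ell\le(\sigma+\varepsilon)^2\ell+35N\,e_\ell(f,\sigma^2)+K,\tag{10}$$

*where, with an absolute implied constant,*

$$K=O\Big(\frac N{\varepsilon^2}\Big(D\ln(2+n+\rho+\|M\|)+\ln\frac1{\varepsilon\beta}\Big)\Big).$$

*If E_t y_t = f(x_t) on every trial, then (σ+ε)² may be replaced by σ² + ε².*

*Proof.* Apply Theorem 2 to the ball of radius ρ with δ = ε/2, and write g = P/Q. The coefficient vector satisfies |θ|² ≤ 2Γ^{2D}. On the ball, |ψ(x)|² ≤ (1+ρ²)^D.

If E_t(y_t − f(x_t))² ≤ σ², then E_t(y_t − g(x_t))² ≤ μ with μ = (σ+ε/2)², by the triangle inequality. Hence e_ℓ(g,μ) ≤ e_ℓ(f,σ²). If also E_t y_t = f(x_t), the cross term vanishes and we may take μ = σ² + ε²/4.

In both cases μ ≤ 9/4, and μ + ε²/2 is at most the claimed coefficient of ℓ. Theorem 1 now gives the result. □

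The algorithm does not use M, σ, ρ or ℓ. Two cases of Theorem 3 are worth stating separately.

*Noise of constant variance.* Suppose that y_t has conditional mean f(x_t) and conditional variance σ². There are then no exceptional trials. The bound is affine in ln(1/β), so integrating over β gives

$$\mathbb E\sum_{t\le\ell}(y_t-\hat y_t)^2\le\mathbb E\sum_{t\le\ell}(y_t-f(x_t))^2+\varepsilon^2\ell+K,$$

with K evaluated at β = 1/e. This is a relative loss bound for adversarial patterns. If the variance changes from trial to trial, our guarantee is relative to an upper bound on it, and not to its average.

*Fixed sequences.* The algorithm is deterministic. On a fixed data sequence, (10) therefore holds with certainty, with K evaluated at β = 1/2, and M, f and σ may be chosen afterwards. In this case e_ℓ(f,σ²) counts the trials with |y_t − f(x_t)| > σ.

At the price of a larger exponent, the radial profile of the kernel may be unknown as well. The following covers the Laplace, Matérn and rational quadratic kernels, which are scale mixtures of Gaussians.

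**Corollary 1.** *Let m = ⌈16H²/ε²⌉, and run the algorithm with D = 8800m²⌈log₂(2m)⌉. The conclusions of Theorem 3 then hold for every f of norm at most H in the space of any kernel ∫ k_{αM} dν(α), where ν is a probability measure on [0,∞). In K, the norm ‖M‖ is replaced by ᾱ‖M‖, for any ᾱ with ν([0,ᾱ]) ≥ 1 − 1/(2m).*

*Proof.* By Lemma 1, on the ball of radius ρ the function f is within ε/4 of a sum of at most m kernel sections with coefficients ±ε/4.

Replace ν by the uniform distribution on its quantiles at the levels (j−½)/m, for 1 ≤ j ≤ m. These quantiles are at most ᾱ. The distribution function changes by at most 1/(2m). Since k_{αM}(z,x) is monotone in α with values in [0,1], each section changes by at most 1/(2m). The total change is at most ε/8.

We now have at most m² Gaussians, with total absolute coefficient at most mε/4. Apply Lemma 2 to each separately, with c = z and s = ⌈log₂(2m)⌉. This adds error at most ε/8 and gives a ratio of degree at most D. Its lengths are bounded as in Theorem 2, and the proof of Theorem 3 applies. □

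## 4 Limits on polynomial-time prediction

The next lemma produces rapidly oscillating functions of small norm.

**Lemma 4.** *Let a ∈ ℝⁿ be nonzero, let M = 2aaᵀ, and let b₀, …, b_κ be real numbers. There is an f ∈ ℋ_M with ‖f‖²_M ≤ (3/2)Σ_j b_j² such that f(x) = b_j whenever a·x = j.*

*Proof.* Choose z_j with a·z_j = j. The Gram matrix of these points has entries G_{ij} = e^{−2(i−j)²}. Its off-diagonal row sums are less than 1/3, so G ⪰ (2/3)I. The interpolant in the span of the k_M(z_j,·) has squared norm bᵀG⁻¹b, and it depends on x only through a·x. □

Take n = 1 and b_j = 2δ(−1)^j. Any ratio P/Q with Q > 0 that is within δ of f changes sign κ times, so P has degree at least κ. Thus Theorem 2 cannot hold with a degree below ⌊H²/(6δ²)⌋ − 1, and its order is optimal.

For a lower bound on all algorithms we use the *noisy κ-parity problem*. A set S ⊆ {1,…,n} of size κ is to be found from independent examples (x,ζ). Here x is uniform on {0,1}ⁿ. With s(x) = Σ_{i∈S} x_i, the label ζ equals (−1)^{s(x)} with probability 3/4, and has the opposite sign otherwise.

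**Assumption 1.** *There is a c > 0 such that, for every sufficiently large fixed κ, no randomized algorithm solves the noisy κ-parity problem with probability 2/3 in time O(n^{cκ}).*

Time is counted in the same way as for the learning algorithm. A lower bound of this form holds for statistical query algorithms [2], and the fastest known algorithms take time n^{Ω(κ)} [20]. See [9] for the role of this problem in learning theory.

**Theorem 4.** *Under Assumption 1 the following hold.*

*(i) There is a c′ > 0 with the following property. Fix H and ε ≤ 1/10 with H/ε sufficiently large, and put b = c′H²/ε². No algorithm using time O(n^b) per trial guarantees, for each ℓ and with probability 9/10, that*

$$L_\ell\le(\sigma+\varepsilon)^2\ell+O(n^b)$$

*whenever the outcomes have conditional mean f(x_t) and conditional variance σ² for some f with ‖f‖_M ≤ H. This remains true if σ is known, the patterns are Boolean, and M has rank one with ‖M‖ ≤ H²/ε².*

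*(ii) No algorithm using time polynomial in n and t on trial t guarantees, with probability 9/10 on every fixed sequence with Boolean patterns, that*

$$L_\ell\le\sum_{t\le\ell}(y_t-f(x_t))^2+\frac\ell{100}+\mathrm{poly}\big(n,\ln(2+\|M\|)\big)$$

*for all M of rank one and all f with ‖f‖_M ≤ 1.*

*Proof.* It suffices to distinguish noisy parity examples from *null* examples, in which ζ is a uniform sign independent of x. Indeed, replacing x_i by a fresh random bit produces null examples if i ∈ S, and leaves the distribution unchanged otherwise. So O(n ln n) calls to a distinguisher recover S.

(i) Let κ = ⌊H²/(38ε²)⌋ − 1. Give the algorithm the patterns x and the outcomes y = 10εζ. Clip its predictions to [−10ε, 10ε], which can only lower its loss.

On parity examples the conditional mean of y is 5ε(−1)^{s(x)} and its conditional variance is σ² = 75ε². Apply Lemma 4 with a equal to the indicator vector of S. It shows that the conditional mean is a function in ℋ_M of squared norm at most 37.5(κ+1)ε² ≤ H², where ‖M‖ = 2κ.

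Since (σ+ε)² < 94ε², we may choose ℓ = O(n^b), with ℓ ≥ 10⁴, so that L_ℓ ≤ 95ε²ℓ with probability 9/10.

On null examples, each loss lies in [0, 400ε²] and has conditional mean at least 100ε². By the Azuma–Hoeffding inequality, L_ℓ ≤ 95ε²ℓ has probability at most e^{−ℓ/3200} < 1/10.

We therefore recover S in time O(n^{2b+3}). With c′ = c/100 and H/ε large, we have 2b+3 ≤ cκ. This contradicts Assumption 1.

(ii) We use a polynomial lifting in the manner of Daniely [6]. Fix a large κ. Let J be the set of even integers within 5√κ of κ/2, and put

$$q(x)=\prod_{j\in J}(s(x)-j).$$

This polynomial is integer valued, vanishes exactly when s(x) ∈ J, and has degree d ≤ 5√κ + 1.

Let φ(x) ∈ {0,1}^{n′} list the multilinear monomials of degree at most d, so that n′ ≤ (n+1)^d. On the cube, q(x) = a·φ(x) for a vector a whose norm is bounded in terms of κ alone. Put M = 10aaᵀ and f = ½k_M(0,·). Then ‖f‖_M = ½ and

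f(φ(x)) = ½ exp(−10q(x)²).

Give the algorithm the patterns φ(x) and the outcomes y = 1/4 + ζ/2. Clip its predictions to [−1/4, 3/4].

On parity examples, y has conditional variance 3/16. Its conditional mean is ½ when s(x) is even and 0 otherwise. By Chebyshev's inequality, |s(x) − κ/2| > 5√κ has probability at most 1/100. Hence

$$\mathbb E\,(y-f(\varphi(x)))^2\le\frac3{16}+\frac1{400}+\frac{e^{-20}}4<0.191.$$

For a sufficiently large ℓ = poly(n′), the loss of f is at most 0.2ℓ with probability 0.99. The assumed guarantee then gives L_ℓ ≤ 0.22ℓ with probability at least 0.89.

On null examples, each loss lies in [0,1] and has conditional mean at least 1/4. So L_ℓ ≤ 0.22ℓ has probability less than 1/10.

We recover S in time poly(n′) = n^{O(√κ)}. For large κ this contradicts Assumption 1. □

Part (i) shows that the exponent in Theorem 3 is optimal up to a constant factor, given Assumption 1. Part (ii) shows that the bound on the comparator's expected loss on each trial cannot be replaced by a bound on its average loss. We leave open whether a polynomial-time algorithm can compete with the average noise variance when the outcomes have conditional mean f(x_t) and the variance depends on the pattern.
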